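# A SECOND-MOMENT PROOF OF WEAK CONVERGENCE FOR EMPIRICAL PROCESSES OF STRONG-MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

A short proof, based on variances alone, is given of the theorem of Deo ((1973) *Ann. Probability* **1** 870–875) on the empirical process of a strictly stationary, strong-mixing sequence with a continuous distribution function on $[0,1]$. With one step changed, the proof applies whenever the mixing coefficients are summable.

*AMS subject classifications.* Primary 60F17; secondary 60G10, 62G30.
*Key words and phrases.* Weak convergence, empirical processes, strong mixing, one-sided chaining.

**1. Introduction and main theorem.** Throughout, $\{\xi_n:-\infty<n<\infty\}$ is a strictly stationary sequence with values in $[0,1]$, whose marginal distribution function $F$ is continuous with $F(0)=0$. Write $\mathscr M_a^b$ for the $\sigma$-field generated by the $\xi_i$ with $a\le i\le b$. The strong-mixing coefficients are $\alpha_0=1$ and

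$$\alpha_n=\sup\{|P(E_1\cap E_2)-P(E_1)P(E_2)|:E_1\in\mathscr M_{-\infty}^0,\ E_2\in\mathscr M_n^\infty\},\qquad n\ge1. \tag{1.1}$$

With $g_t=I_{[0,t]}-F(t)$, the normalized empirical process is

$$Y_n(t)=n^{-1/2}\sum_{i=1}^n g_t(\xi_i),\qquad 0\le t\le1. \tag{1.2}$$

Extending a theorem of Billingsley (1968) for $\varphi$-mixing sequences, Deo (1973) proved the following.

THEOREM (Deo). *Suppose that $\sum n^2\alpha_n^{1/2-\tau}<\infty$ for some $0<\tau<\frac12$. Then $Y_n$ converges weakly in $D[0,1]$ to a centered Gaussian process $Y$ with almost surely continuous paths and covariance*

$$E\{Y(s)Y(t)\}=\sum_{k=-\infty}^\infty E\{g_s(\xi_0)g_t(\xi_k)\}, \tag{1.3}$$

*the series being absolutely convergent.*

The mixing condition was weakened by Yoshihara (1975), by Shao and Yu (1996), and by Rio (2000, Theorem 7.2), who requires only $\alpha_n=O(n^{-a})$ for some $a>1$. Doukhan and Louhichi (1999) gave a short fourth-moment argument for tightness. The tightness proofs known to us all bound $|Y_n(t)-Y_n(s)|$ by a moment inequality of order greater than two, or by an inequality of Fuk–Nagaev type. These bounds are inadequate on very short intervals, which must be treated separately by means of a grid depending on $n$.

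We shall avoid both steps by estimating only the *lower* tails of the increments. An observation can lower $n^{1/2}\{Y_n(t)-Y_n(s)\}$ by at most $F(t)-F(s)$. For this reason Chebyshev's inequality and a stopping time give a lower-tail bound that is good for every interval and every $n$. Upper tails are then needed for only finitely many intervals at a time, and the symmetry of the normal law supplies them. The argument also makes no use of Davydov's inequality, of Billingsley's fluctuation inequalities, or of a reduction to uniform marginals.

THEOREM 1. *For $\{\xi_n\}$ and $F$ as above, the conclusion of Deo's theorem holds if*

$$\sum\alpha_n^{1/2-\tau}<\infty\qquad\text{for some }0<\tau<\tfrac12. \tag{1.4}$$

This contains Deo's theorem, and is itself covered by Rio's; what is new is the proof, given in Section 2. In Section 3 we change one step to obtain a stronger result, and give examples.

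THEOREM 2. *For $\{\xi_n\}$ and $F$ as above, the conclusion of Deo's theorem holds if $\sum\alpha_n<\infty$.*

We have not found Theorem 2 in the literature. Its analogue for the smaller class of absolutely regular sequences is due to Rio (1998).

Several ingredients are classical. Lemmas 1 and 2 are Theorems 17.2.1 and 18.5.4 of Ibragimov and Linnik (1971); we prove them, the second by Bernstein's blocks. The stopping argument in Lemma 3 adapts those of Ottaviani and Hoffmann-Jørgensen (1974). Ottaviani's inequality has been used under strong mixing by Bücher (2015) and by Dedecker, Kroll, Merlevède and Wendler (2026), to pass from the empirical process to its sequential version. The dyadic decomposition is Kolmogorov's. The random signs in Section 3 follow Chapter 7 of Rio (2000), and the function $H$ there is the usual control function from the theory of $p$-variation.

**2. Proof of Theorem 1.** Apart from elementary facts about characteristic functions, we quote only the standard criterion for weak convergence (Theorems 15.1 and 15.5 of [1]). Let $w(y,\delta)=\sup_{|s-t|\le\delta}|y(t)-y(s)|$. Suppose that random elements $Y_n$ of $D[0,1]$ vanish almost surely at $0$, have convergent finite-dimensional distributions, and satisfy

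$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\{w(Y_n,\delta)>\varepsilon\}=0\qquad\text{for every }\varepsilon>0. \tag{2.1}$$

Then $Y_n$ converges weakly to a process with almost surely continuous paths and the limiting finite-dimensional distributions.

The lemmas below assume only that $A=\sum_{k\ge0}\alpha_k$ is finite, which follows from (1.4). Note that $A\ge1$. Since $\alpha_m$ is nonincreasing, we also have $m\alpha_m\le A$ and $m\alpha_m\to0$.

LEMMA 1. *If $U$ and $V$ take values in $[-1,1]$ and are measurable with respect to $\mathscr M_{-\infty}^j$ and $\mathscr M_{j+m}^\infty$, where $m\ge0$, then $|\operatorname{Cov}(U,V)|\le4\alpha_m$.*

PROOF. The covariance is the integral over $[-1,1]^2$ of $P\{U>s,V>t\}-P\{U>s\}P\{V>t\}$. ∎

LEMMA 2. *Let $f$ be bounded and measurable, and let $X_l=f(\xi_l)$ have mean zero. Then $\sigma^2=\sum_{k=-\infty}^\infty E(X_0X_k)$ converges absolutely, and $n^{-1/2}(X_1+\dots+X_n)$ converges in law to $N(0,\sigma^2)$, which may be degenerate.*

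PROOF. We may take $|f|\le1$. By Lemma 1, $\sum_k|E(X_0X_k)|\le8A$. Hence a sum of any $h$ distinct terms $X_l$ has variance at most $8Ah$, and $b^{-1}E(X_1+\dots+X_b)^2\to\sigma^2$ as $b\to\infty$.

Put $b=\lceil\varepsilon n^{1/2}\rceil$ and $m=\lceil\varepsilon^2n^{1/2}\rceil$. For fixed $\varepsilon>0$ we have $m\to\infty$ and $n\alpha_m/b\le\varepsilon^{-3}m\alpha_m\to0$. Let $\varepsilon=\varepsilon_n\to0$ slowly enough to preserve these two limits. Then also $m=o(b)$ and $b=o(n^{1/2})$.

From $\{1,\dots,n\}$ take $r=\lfloor n/(b+m)\rfloor$ blocks of length $b$, separated by gaps of length $m$. Let $V_1,\dots,V_r$ be the sums of $n^{-1/2}X_l$ over these blocks. Only $o(n)$ terms are omitted, so their normalized sum tends to zero in $L_2$. Since $|V_1|\le bn^{-1/2}\to0$ and $rEV_1^2\to\sigma^2$, Taylor's formula gives

$$Ee^{iuV_1}=1-\{u^2\sigma^2/2+o(1)\}/r.$$

Applying Lemma 1 to real and imaginary parts at each gap, we get

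$$|Ee^{iu(V_1+\dots+V_r)}-(Ee^{iuV_1})^r|\le16r\alpha_m\to0.$$

Thus $Ee^{iu(V_1+\dots+V_r)}\to e^{-u^2\sigma^2/2}$. ∎

By an interval we shall mean a set $J=(s,t]\subset(0,1]$. Write $F(J)$, $g_J$ and $Y_n(J)$ for the increments of $F$, $g$ and $Y_n$ from $s$ to $t$, and put

$$c_k(J)=P\{\xi_0\in J,\ \xi_k\in J\}-F(J)^2,\qquad v(J)=\sum_{k=-\infty}^\infty|c_k(J)|.$$

A sum of at most $n$ distinct terms $g_J(\xi_i)$ has variance at most $nv(J)$. Directly from the definitions,

$$|c_k(J)|\le\min\{F(J),\alpha_{|k|}\}. \tag{2.2}$$

The main estimate is the following. Its right side does not involve $n$.

LEMMA 3. *For every $n\ge1$, every interval $J$ and every $\lambda>0$,*

$$P\{Y_n(J)<-8\lambda\}\le\frac{6v(J)^2}{\lambda^4}+\frac{16AF(J)^2}{\lambda^2}. \tag{2.3}$$

PROOF. Let $p=F(J)$. The assertion is trivial unless $0<p\le\lambda$. Put $x=\lambda n^{1/2}$ and $m=\lfloor x/p\rfloor$, so that $m\ge x/(2p)$.

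Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $U_1,\dots,U_r$ be the sums of $-g_J(\xi_i)$ over the odd-numbered blocks, or else over the even-numbered blocks, and let $S=U_1+\dots+U_r$. As $-n^{1/2}Y_n(J)$ is the sum of the two versions of $S$, it is enough to bound $P\{S>4x\}$ by half the right side of (2.3).

Since $-g_J\le p$, we have $U_j\le x$ for all $j$. Let $R_j=U_{j+1}+\dots+U_r$, with $R_r=0$. By Chebyshev's inequality, $P\{|S|>x\}$ and each $P\{|R_j|>x\}$ are at most $q=v(J)/\lambda^2$.

Let $T$ be the first $j$ with $U_1+\dots+U_j>2x$, or $\infty$ if there is none, and let

$$B=\{T\le r,\ |R_T|>x\}.$$

When $T\le r$, the sum $U_1+\dots+U_T$ lies in $(2x,3x]$. Therefore

$$\{S>4x\}\subset B,\qquad\{T\le r\}\subset B\cup\{S>x\}.$$

For $j<r$ the events $\{T=j\}$ and $\{|R_j|>x\}$ are separated by a block of length $m$. Also $r-1\le n/m$. So (1.1) gives

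$$P(B)\le qP\{T\le r\}+\frac nm\,\alpha_m\le q\{P(B)+q\}+\frac{4Ap^2}{\lambda^2},$$

where we used $n\alpha_m/m\le An/m^2$. Since $qP(B)\le\frac12q^2+\frac12P(B)$, it follows that $P(B)\le3q^2+8Ap^2/\lambda^2$. ∎

PROOF OF THEOREM 1. The series (1.3) converges absolutely by Lemma 1. Lemma 2, applied to linear combinations of the $g_t$, shows that the finite-dimensional distributions converge to the stated Gaussian ones. It remains to prove (2.1). Below, $C$ denotes constants depending only on $\tau$ and the mixing coefficients.

*The partitions.* Let $\mathscr P_k$ divide $(0,1]$ into $2^k$ intervals, called cells, across each of which $t+F(t)$ increases by $2^{1-k}$. Each cell is the union of two cells of the next partition, and the division points are dense. By (2.2), $v(J)\le F(J)^{1/2+\tau}\sum_l\alpha_{|l|}^{1/2-\tau}$. Hence (1.4) gives

$$F(J)\le C2^{-k},\qquad v(J)^2\le C2^{-k(1+2\tau)}\qquad(J\in\mathscr P_k). \tag{2.4}$$

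*The good event.* Put $\lambda_k=2^{-k\tau/4}$. By Lemma 3, (2.4) and $\tau\le\frac12$, for all $n$,

$$P\{Y_n(J)<-8\lambda_k\}\le C2^{-k(1+\tau)}\qquad(J\in\mathscr P_k). \tag{2.5}$$

The limit law of $Y_n(J)$ is symmetric and has no atom at $\pm8\lambda_k$. So $\lim_nP\{Y_n(J)>8\lambda_k\}$ obeys the same bound.

Fix $K$, and let $\Omega_{n,K}$ be the event that

(i) $Y_n(J)\ge-8\lambda_k$ for all $k\ge K$ and all $J\in\mathscr P_k$;

(ii) $Y_n(J)\le8\lambda_K$ for all $J\in\mathscr P_K$.

The bound (2.5) is uniform in $n$, and (ii) involves only finitely many cells. Summing over the cells therefore yields

$$\limsup_{n\to\infty}P(\Omega_{n,K}^c)\le C\sum_{k\ge K}2^{-k\tau}. \tag{2.6}$$

*The oscillation.* Suppose that $\Omega_{n,K}$ occurs, and put $\varepsilon_K=8\sum_{k\ge K}\lambda_k$. Let $(s,u]\in\mathscr P_K$, and let $t\in(s,u)$ be a division point of a later partition. By binary expansion, each of $(s,t]$ and $(t,u]$ is a finite disjoint union of cells, with at most one cell from each $\mathscr P_k$, $k>K$. Applying (i) to these cells and (ii) to $(s,u]$, we obtain

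$$-\varepsilon_K\le Y_n((s,t])=Y_n((s,u])-Y_n((t,u])\le\varepsilon_K.$$

By right-continuity, $|Y_n(t)-Y_n(s)|\le\varepsilon_K$ for all $t\in[s,u)$. For $t=u$ this is immediate from (i) and (ii). If $\delta$ is smaller than the length of every nonempty cell of $\mathscr P_K$, it follows that $w(Y_n,\delta)\le3\varepsilon_K$ on $\Omega_{n,K}$.

Both $\varepsilon_K$ and the right side of (2.6) tend to zero as $K\to\infty$. This proves (2.1). ∎

**3. Summable coefficients and examples.** Beyond the finiteness of $A$, condition (1.4) was used only to obtain (2.4). Better partitions make it unnecessary.

PROOF OF THEOREM 2. Let $J_1,\dots,J_r$ be disjoint intervals and fix $k\ge0$. Choose $\theta_j=\pm1$ so that $\theta_jc_k(J_j)=|c_k(J_j)|$. For any signs $e_1,\dots,e_r$, Lemma 1 gives

$$\operatorname{Cov}\Big(\sum_je_jI_{J_j}(\xi_0),\ \sum_je_j\theta_jI_{J_j}(\xi_k)\Big)\le4\alpha_k.$$

Averaging over all choices of signs, we get $\sum_j|c_k(J_j)|\le4\alpha_k$. Since $c_{-k}=c_k$, it follows that $\sum_jv(J_j)\le8A$.

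For $J=(s,t]$ put $\mu(J)=t-s+F(J)+v(J)$. This is continuous in $(s,t)$, by the continuity of $F$, (2.2) and dominated convergence. Let $H(t)$ be the supremum of $\sum_j\mu(J_j)$ over finite families of disjoint intervals in $(0,t]$. Then $H(0)=0$, $H(1)\le2+8A$, and

$$\mu((s,t])\le H(t)-H(s)\qquad(s<t).$$

In particular $H$ is strictly increasing. Define

$$t_{k,i}=\inf\{t\in[0,1]:H(t)\ge i2^{-k}H(1)\},\qquad0\le i\le2^k,$$

so that $t_{k,0}=0$, $t_{k,2^k}=1$ and $t_{k+1,2i}=t_{k,i}$. Let $\mathscr P_k$ consist of the cells $(t_{k,i-1},t_{k,i}]$. Some of these may be empty, which does no harm.

If $t_{k,i-1}<s<t<t_{k,i}$, then $\mu((s,t])\le2^{-k}H(1)$. By continuity the cell itself satisfies this bound. Hence the division points are dense and (2.4) holds with $\tau=\frac12$. The rest of the proof of Theorem 1 applies unchanged. ∎

We close with examples that compare the conditions on $\{\alpha_n\}$. Let $L$ be a positive integer-valued random variable with $EL<\infty$ and $P\{L=1\}>0$. For $-\infty<i<\infty$, let $L_i$ be copies of $L$ and let $\eta_i$ be uniform on $[0,1]$, all these variables being independent. Call $i$ *alive* at time $n$ if $i\le n<i+L_i$. The index $n$ is alive at time $n$, and almost surely only finitely many others are. Let $N(n)$ be the least of them, and put $\xi_n=\eta_{N(n)}$. This sequence is strictly stationary with uniform marginals.

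Let $\rho_n=\sum_{j\ge n}P\{L>j\}$ for $n\ge1$. Except on an event of probability at most $\rho_n$, no index $i\le0$ is alive at time $n$. In that case $\xi_n,\xi_{n+1},\dots$ agree with the variables built from the indices $i\ge1$ alone, which are independent of $\mathscr M_{-\infty}^0$. Thus $\alpha_n\le\rho_n$. In the other direction, with $c=\prod_{l\ge1}P\{L\le l\}>0$,

$$4\alpha_n\ge4E\{g_{1/2}(\xi_0)g_{1/2}(\xi_n)\}=P\{N(0)=N(n)\}=\sum_{j\ge0}P\{L>n+j\}\prod_{l>j}P\{L\le l\}\ge c\rho_n.$$

Now take $P\{L>j\}\sim j^{-2}(\log j)^{-\beta}$, so that $\alpha_n$ is of exact order $n^{-1}(\log n)^{-\beta}$. If $\beta>1$, Theorem 2 applies, although $\alpha_n$ is not $O(n^{-a})$ for any $a>1$. If $\beta=1$, the series (1.3) diverges at $s=t=\frac12$. So the hypothesis of Theorem 2 cannot be relaxed even to $\alpha_n=O(1/(n\log n))$.
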